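# Bipartite unitary channels attain their forward classical capacity with zero error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward classical capacity of a bipartite quantum channel allows an error probability that vanishes only in the limit of many channel uses. We prove that this allowance is unnecessary for unitary gates. For every finite-dimensional bipartite unitary gate, used adaptively together with arbitrary local operations, the zero-error forward classical capacity equals the forward classical capacity. The corresponding statements hold with a fixed rate of entanglement assistance, for entanglement generation, and for forward quantum communication. The proof converts an approximate protocol into heralded ones and then cancels their failures by interference, at a vanishing cost in rate. As an application, the zero-error forward capacity of the partial swap of two qudits with parameter $p$ is within two bits of $2\sqrt p\log_2 d$. The equality can fail for noisy bipartite channels, and even for isometric ones.

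## I. Introduction

A communication rate can be held to two standards of reliability. One can ask that the error probability tend to zero with the number of channel uses, or that it be exactly zero. The second standard, introduced by Shannon [1], usually gives a smaller capacity and leads to hard combinatorial problems [2]. The gap persists with noiseless feedback, for both classical and quantum channels [1], [3]. The reason is that an error event of positive probability, however rare, cannot be ignored.

In a bipartite channel, Alice and Bob each supply an input and each receive an output. Bennett, Harrow, Leung, and Smolin [4] determined the entangling capacity and the entanglement-assisted classical capacity of a bipartite unitary gate. Harrow [5] found the forward classical capacity of a gate at every rate of entanglement assistance, including zero. These results and their refinements [6], [7] rely on random coding and typical subspaces, and so their protocols are only approximately correct.

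Ding *et al.* [8] considered general bipartite channels $\mathcal N$. They defined the $n$-shot forward classical capacity $C^{n,\varepsilon}(\mathcal N)$ for $\varepsilon\in[0,1]$ and established strong converse bounds, which concern values of $\varepsilon$ close to one. Their two bipartite examples suggest a question about the other endpoint, $\varepsilon=0$. The noisy CNOT gate cannot carry a single bit with certainty. The partial swap has no noise at all, but its known capacity-achieving codes treat it as if it were noisy. Is the error in these codes a property of the gate, or only of the codes?

Some exact protocols are known. Every non-product gate is exactly universal when combined with local unitaries and ancillas [9], [10], and so it has a positive zero-error rate. Time-optimal exact transmission of single bits and qubits by two-qubit interactions was studied in [11]. For special gates such as CNOT and swap, exact protocols reach the capacity [4]. To our knowledge, it was not known whether they do so in general.

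In this paper, we prove that they do. For every unitary channel $\mathcal U$ on a finite-dimensional system $AB$, which returns $A$ to Alice and $B$ to Bob,

$$
\lim_{n\to\infty}C^{n,0}(\mathcal U)=C(\mathcal U). \tag{1}
$$

Harrow's single-letter expression is therefore also a formula for a zero-error capacity. The proof shows more: every achievable combination of forward classical communication, consumed ebits, and generated ebits is achievable exactly. We do not treat simultaneous communication in both directions.

The proof has two main steps. First, a logarithmic amount of communication and some local filters turn an approximate protocol into two heralded ones. One of them can fail at its output, and the other is perfect provided that its input has been slightly distorted in advance.

Second, we run the two in superposition over $\ell$ blocks, with the first a fixed number of blocks ahead of the second. The leading branch prepares the distortions that the trailing branch needs. Its own failures are repaired slowly and then absorbed into the trailing branch. If the failure probability is $1/\ell$, all of the amplitude ends in the trailing branch, and only the fixed lead is lost. In contrast, the usual exact amplitude amplification [12] reruns the protocol and its inverse, which costs a constant factor in rate.

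The approximate protocol from which we start is Harrow's coherent coding scheme [5]. We also use linear combinations of unitaries [13] and the operator tail bound of Ahlswede and Winter [14]. Carrying an auxiliary branch in superposition is similar in spirit to the catalysts used in quantum query complexity [15].

Section II fixes notation. Section III develops heralded operations and proves the two steps above. Section IV applies them to capacities, and Section V gives examples. Section VI concludes with open questions.

## II. Notation

All systems, including local memories, are finite dimensional. Logarithms are base two, $H$ is the von Neumann entropy, and $h_2$ is the binary entropy. A contraction is an operator of norm at most one. A product operator has the form $X_A\otimes Y_B$ across the cut between Alice and Bob.

The vector $|\Phi^K\rangle:=K^{-1/2}\sum_{j}|j\rangle|j\rangle$ satisfies

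$$
(X\otimes I)|\Phi^K\rangle=(I\otimes X^{T})|\Phi^K\rangle , \tag{2}
$$

and every vector in $\mathbb C^K\otimes\mathbb C^K$ has this form for some $X$. The Weyl operators on $\mathbb C^D$ are $\Sigma^a\Omega^b$, where $\Sigma|m\rangle=|m+1 \bmod D\rangle$ and $\Omega|m\rangle=e^{2\pi i m/D}|m\rangle$. They form a one-design: the average of $P^\dagger YP$ over them is $\operatorname{Tr}[Y]I/D$.

We use the following consequence of [16, Lemma 2]. If $\frac12\Vert\rho_{AB}-\sigma_{AB}\Vert_1\le\varepsilon\le 1$, then

$$
|H(A|B)_\rho-H(A|B)_\sigma|\le2\varepsilon\log d_A+2 . \tag{3}
$$

Throughout, $U$ is a unitary on $AB$ and $\mathcal U(\cdot):=U(\cdot)U^\dagger$.

## III. Heralded operations

### A. Basic definitions

In this section $U$ is not a product operator. A *circuit* is a finite sequence of local unitaries and applications of $U$.

**Definition 1 (Cost).** A unitary $W$ on a bipartite system has *cost at most $n$* if some circuit with at most $n$ uses of $U$ maps $|\xi\rangle|0\rangle$ to $(W|\xi\rangle)|0\rangle$ for every $|\xi\rangle$. Here $|0\rangle$ is a product state of local scratch registers.

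**Definition 2 (Heralded operation).** A contraction $T$ on a bipartite system $\mathsf S$ is *$(n,w)$-heralded* if

$$
T=\langle0|_Z\,W\,|0\rangle_Z ,
$$

where $|0\rangle_Z$ is a product state of local ancillas, $W$ has cost at most $n$, and Alice's part of $\mathsf SZ$ has dimension at most $2^w$.

### B. Properties of heralded operations

**Proposition 3 (Exact communication).** There is a constant $\kappa=\kappa(U)$ with the following property. If Alice's part of a bipartite system has dimension at most $2^w$, for an integer $w$, then every unitary on that system has cost at most $2\kappa w$.

*Proof.* By [10, Corollary 2], if a bipartite unitary $V$ entangles some product state, then every unitary on the same space is a finite product of copies of $V$ and local unitaries. Let $V$ be $U$ tensored with the identity on local copies $\bar A$, $\bar B$ of its inputs and on one qubit for each party. Since $U$ is not a product, $V$ entangles the state $|\Phi^{d_A}\rangle_{A\bar A}|\Phi^{d_B}\rangle_{B\bar B}|00\rangle$. Hence the swap of the two qubits has some finite cost $\kappa$. Alice can therefore send her $w$ qubits to Bob, who applies the desired unitary and returns them. ∎

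**Proposition 4 (Filtering and averaging).** Let $T$ be $(n,w)$-heralded.

1. If $G$ is a tensor product of local contractions, then $GT$ and $TG$ are $(n,w+1)$-heralded.
2. If $V_i$ and $V_i'$ are product unitaries and $\lambda:=\lceil\log r\rceil$, then $\frac1r\sum_{i=1}^rV_i'TV_i$ is $(n+4\kappa\lambda,\,w+\lambda)$-heralded.

*Proof.* A local contraction is a corner of a local unitary with one extra qubit, which proves the first claim. For the second, the parties prepare $|\Phi^r\rangle$. Each controls its factors of $V_i$ and $V_i'$ on its own half, and $W$ is applied once in between. They then undo the preparation of $|\Phi^r\rangle$. ∎

### C. From approximate to heralded communication

Let Alice hold $\hat AA_0A_1$ and Bob hold $\hat BB_0B_1$, and call the joint system $\mathsf S$. Define isometries $u,v:\mathbb C^M\to\mathsf S$ by

$$
\begin{aligned}
u|m\rangle&:=|m\rangle_{\hat A}|0\rangle_{\hat B}|\Phi^{K_0}\rangle_{A_0B_0}|00\rangle_{A_1B_1},\\
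v|m\rangle&:=|m\rangle_{\hat A}|m\rangle_{\hat B}|00\rangle_{A_0B_0}|\Phi^{K_1}\rangle_{A_1B_1}.
\end{aligned} \tag{4}
$$

Converting $u$ to $v$ consumes $\log K_0$ ebits, generates $\log K_1$ ebits, and sends $\log M$ coherent bits in the sense of [5].

The next lemma repairs matrices that are close to the identity only on average.

**Lemma 5.** Let $\eta\in(0,1/3)$, and let $X_1,\dots,X_J$ be $D\times D$ matrices satisfying

$$
\operatorname{Tr}[X_j^\dagger X_j]\le D,\qquad \operatorname{Re}\operatorname{Tr}[X_j]\ge(1-\eta^2/2)D .
$$

Let $r:=\lfloor\ln(JD)/\eta\rfloor+1$. Then there are elements $P_1,\dots,P_r$ of any given finite one-design, and contractions $G_j,G_j'$, such that for every $j$,

$$
G_j'\cdot\frac1r\sum_{i=1}^rP_i^\dagger G_jX_jP_i=(1-3\eta)I . \tag{5}
$$

*Proof.* Write $X_j=V_j|X_j|$ with $V_j$ unitary. Set $G_j:=\phi(|X_j|)V_j^\dagger$, where $\phi(x):=1/\max\{1,x\}$. Then $G_jX_j=I-Y_j$, where $Y_j$ is the positive part of $I-|X_j|$. In particular, $0\le Y_j\le I$.

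Since $\operatorname{Tr}|X_j|\ge\operatorname{Re}\operatorname{Tr}[X_j]$, the assumptions give $\operatorname{Tr}[(I-|X_j|)^2]\le\eta^2D$. The Cauchy–Schwarz inequality then gives $\operatorname{Tr}[Y_j]\le\eta D$.

We now follow [14]. Draw the $P_i$ independently from the one-design. The inequality $e^y\le1+2y$ on $[0,1]$ implies $\mathbb E\exp(P_i^\dagger Y_jP_i)\le e^{2\eta}I$. Applying the Golden–Thompson inequality to one summand at a time, we obtain

$$
\mathbb E\operatorname{Tr}\exp\Big(\sum_iP_i^\dagger Y_jP_i\Big)\le De^{2\eta r}.
$$

By Markov's inequality, the norm of $\sum_iP_i^\dagger Y_jP_i$ exceeds $3\eta r$ with probability at most $De^{-\eta r}<1/J$. So there is a choice of the $P_i$ for which, for all $j$, the average in (5) is Hermitian and at least $(1-3\eta)I$. Let $G_j'$ be $1-3\eta$ times its inverse. ∎

**Proposition 6 (Heralding).** Let $\eta\in(0,1/3)$ and $c:=1-3\eta$. Let $T$ be an $(n,w)$-heralded contraction on $\mathsf S$ that commutes with every $|m\rangle\langle m|_{\hat A}$ and satisfies

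$$
\operatorname{Re}\langle m|v^\dagger Tu|m\rangle\ge1-\eta^2/2\quad\text{for all }m. \tag{6}
$$

Set $\lambda:=\lceil\log(w/\eta+1)\rceil$. Then there are $(n+4\kappa\lambda,\,w+\lambda+2)$-heralded contractions $T_1$ and $T_2$ such that

$$
T_1u=c\,v,\qquad T_2^\dagger v=c\,u . \tag{7}
$$

*Proof.* We begin with $T_1$. Let $Q_1:=|00\rangle\langle00|_{A_0B_0}$. Since $T$ preserves the value in $\hat A$, there are vectors $|x_{m,j}\rangle$ in $\hat BB_1$ such that

$$
Q_1Tu|m\rangle=|m\rangle_{\hat A}|00\rangle_{A_0B_0}\frac1{\sqrt{K_1}}\sum_j|j\rangle_{A_1}|x_{m,j}\rangle_{\hat BB_1}.
$$

Define an operator $X$ on $\hat BB_1$ by $X|m,j\rangle:=|x_{m,j}\rangle$. Then $Q_1Tu=Xv$.

With $D=MK_1$, the quantity $\operatorname{Tr}[X^\dagger X]/D$ is the average of $\Vert Q_1Tu|m\rangle\Vert^2$ over $m$, and $\operatorname{Tr}[X]/D$ is the average of $\langle m|v^\dagger Tu|m\rangle$. So Lemma 5 applies with $J=1$. For the one-design we take the operators $P=P'\otimes P''$, where $P'=\Sigma^a\Omega^b$ is a Weyl operator on $\mathbb C^M$ and $P''$ is one on $\mathbb C^{K_1}$.

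Define Alice's unitary $\widetilde P:=\Sigma^{-a}_{\hat A}\otimes(P'')^T_{A_1}$. From (2) and (4),

$$
P_{\hat BB_1}v=\widetilde P\,vP',\qquad uP'=P'_{\hat A}u .
$$

Therefore, for every operator $G$ on $\hat BB_1$,

$$
(P^\dagger GXP)\,v=(\widetilde P\otimes P^\dagger)\,GXvP'=(\widetilde P\otimes P^\dagger)\,GQ_1T\,P'_{\hat A}\,u .
$$

With $G$, $G'$, and the $P_i$ from Lemma 5, we conclude that

$$
T_1:=G'\cdot\frac1r\sum_i(\widetilde P_i\otimes P_i^\dagger)\,GQ_1T\,(P_i')_{\hat A}
$$

satisfies $T_1u=cv$.

We now construct $T_2$. Let $Q_0:=|0\rangle\langle0|_{\hat B}\otimes|00\rangle\langle00|_{A_1B_1}$. For each $m$, there is an operator $X_m$ on $A_0$ such that

$$
Q_0T^\dagger v|m\rangle=X_m\,u|m\rangle .
$$

By (6), and because $T$ is a contraction, these operators satisfy the assumptions of Lemma 5 with $D=K_0$ and $J=M$. Apply the lemma with the Weyl operators on $\mathbb C^{K_0}$. Let $G:=\sum_m|m\rangle\langle m|_{\hat A}\otimes G_m$ and $G':=\sum_m|m\rangle\langle m|_{\hat A}\otimes G'_m$, both of which act on Alice's side.

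By (2), we have $(P^\dagger Y\otimes P^T)|\Phi^{K_0}\rangle=(P^\dagger YP\otimes I)|\Phi^{K_0}\rangle$. Hence

$$
G'\cdot\frac1r\sum_i(P_i^\dagger\otimes P_i^T)_{A_0B_0}\,GQ_0T^\dagger v=c\,u .
$$

So the second equality in (7) holds for

$$
T_2:=TQ_0G^\dagger\cdot\frac1r\sum_i(P_i\otimes\overline P_i)_{A_0B_0}\cdot (G')^\dagger .
$$

Note that $T_2$ contains $T$ and not $T^\dagger$. In both constructions $JD\le2^w$, so that $r\le w/\eta+1$. Proposition 4 gives the stated parameters. ∎

### D. From heralded to deterministic communication

The next proposition is the central step. It holds for arbitrary isometries $u$ and $v$ from a common space into $\mathsf S$.

**Proposition 7 (Cancellation of failures).** Let $\ell\ge2$ and $\tau,w\ge1$ be integers, and let $c:=\sqrt{1-1/\ell}$. Suppose that $T_1$ and $T_2$ are $(\tau,w)$-heralded and satisfy (7). Set $L:=\lceil4\kappa w/\tau\rceil$. Then there is a circuit with at most

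$$
(\ell+L)\tau+\Delta(\ell)
$$

uses of $U$ that maps $(u^{\otimes\ell}|\xi\rangle)|0\rangle$ to $(v^{\otimes\ell}|\xi\rangle)|0\rangle$ for every $|\xi\rangle$. The constant $\Delta(\ell)$ depends only on $\ell$ and $U$.

*Proof.* Let $W_1$ and $W_2$ be the unitaries that herald $T_1$ and $T_2$, and let $Z$ consist of the ancillas of both. We call a copy of $\mathsf SZ$ a *block*. Set $\Pi:=|0\rangle\langle0|_Z$, and regard $u$ and $v$ as maps into a block, with $Z$ in the state $|0\rangle$.

With $s:=\ell^{-1/2}$, the equalities in (7) become

$$
W_1u=c\,v+s\,g,\qquad W_2(c\,u+s\,h)=v,\qquad \Pi g=\Pi h=0 . \tag{8}
$$

The maps $g$ and $h$ are isometries, because $W_1u$ and $W_2^\dagger v$ are isometries and $c^2+s^2=1$. Hence there are unitaries on a block satisfying

$$
V_g\,g=v,\qquad V_h\,u=h .
$$

Alice's part of a block has dimension at most $2^{2w}$, so each of them has cost at most $4\kappa w\le L\tau$. Cut the circuit for each into $L$ consecutive pieces, with at most $\tau$ uses of $U$ per piece.

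*Running circuits in superposition.* Each party holds a copy of a label from the set

$$
\{\mathsf f,\mathsf r\}\cup\{\mathsf g_j,\mathsf h_j:1\le j\le\ell\}.
$$

The two copies always agree, and they are initially $\mathsf f$. We call $\mathsf f$ the front branch and $\mathsf r$ the rear branch. The parties also prepare an eigenvector of $U$ on a spare copy of $AB$.

The protocol has $\ell+L$ rounds of $\tau$ uses each. In a round, every label prescribes a circuit with at most $\tau$ uses, acting on the $\ell$ blocks and on common scratch registers. The circuit is empty unless specified below.

These circuits are run coherently as follows. Around each use of $U$, each party applies the local unitaries that its copy of the label prescribes, and moves the prescribed register into the gate and out again. If a label prescribes no further use, the parties insert the eigenvector instead, and Alice cancels the resulting known phase. Thus each branch undergoes exactly its own circuit.

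*The schedule.* For each $j\in\{1,\dots,\ell\}$, the following steps are performed.

1. Before round $j$, rotate the label in the plane spanned by $\mathsf f$ and $\mathsf h_j$, so that squared amplitude $\frac{j-1}{\ell(\ell-1)}$ moves from $\mathsf f$ to $\mathsf h_j$.
2. In round $j$, branch $\mathsf f$ applies $W_1$ to block $j$. After the round, exchange the labels $\mathsf f$ and $\mathsf g_j$, conditioned on the projector $I-\Pi$ of block $j$.
3. In rounds $j,\dots,j+L-1$, branch $\mathsf h_j$ applies $V_h$ to block $j$. In rounds $j+1,\dots,j+L$, branch $\mathsf g_j$ applies $V_g$ to block $j$.
4. Before round $j+L$, exchange the labels $\mathsf r$ and $\mathsf h_j$, conditioned on the projector $I-\Pi$ of block $j$. In round $j+L$, branch $\mathsf r$ applies $W_2$ to block $j$.
5. After round $j+L$, rotate the label in the plane spanned by $\mathsf r$ and $\mathsf g_j$, so that all of their amplitude moves to $\mathsf r$.

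The rotations are real and keep the amplitudes non-negative. Operations that follow round $t$ are done before those that precede round $t+1$. Each label operation acts as the identity on all labels other than the two named.

Since $\Pi$ is a product of local projectors, each party can compute its own projector into one bit and uncompute it afterwards. Every label operation therefore involves only the labels and at most one more bit per party. By Proposition 3, the total cost of these $4\ell$ operations, and of preparing and finally erasing the eigenvector, is a constant $\Delta(\ell)$.

*Correctness.* Define

$$
\Psi_j:=(v^{\otimes j}\otimes u^{\otimes(\ell-j)})|\xi\rangle,\qquad
\Psi_j[x]:=(v^{\otimes(j-1)}\otimes x\otimes u^{\otimes(\ell-j)})|\xi\rangle .
$$

Thus $\Psi_j[u]=\Psi_{j-1}$ and $\Psi_j[v]=\Psi_j$. We prove by induction on $j$ that

$$
\begin{aligned}
&\text{after step 2 for block } j,\text{ branch }\mathsf f\text{ holds }\sqrt{1-j/\ell}\;\Psi_j,\\
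&\text{after step 5 for block } j,\text{ branch }\mathsf r\text{ holds }\sqrt{j/\ell}\;\Psi_j .
\end{aligned} \tag{9}
$$

For $j=0$, these statements describe the initial contents of the two branches.

Suppose that (9) holds for $j-1$. The squared amplitude left in $\mathsf f$ after step 1 is

$$
1-\frac{j-1}{\ell}-\frac{j-1}{\ell(\ell-1)}=\frac{\ell-j}{\ell-1}\ge0 ,
$$

so the required rotation exists. By (8), after step 2 the branches $\mathsf f$ and $\mathsf g_j$ hold, respectively,

$$
\sqrt{\frac{\ell-j}{\ell}}\;\Psi_j\qquad\text{and}\qquad\sqrt{\frac{\ell-j}{\ell(\ell-1)}}\;\Psi_j[g].
$$

This proves the first line of (9).

Step 3 changes $\Psi_j[u]$ to $\Psi_j[h]$ in branch $\mathsf h_j$, and changes $\Psi_j[g]$ to $\Psi_j$ in branch $\mathsf g_j$. It leaves the scratch registers in the state $|0\rangle$. Since $\Pi u=u$ and $\Pi h=0$, the exchange in step 4 empties $\mathsf h_j$ and leaves $\mathsf r$ with

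$$
\sqrt{\frac{j-1}{\ell}}\,\Psi_j[u]+\sqrt{\frac{j-1}{\ell(\ell-1)}}\,\Psi_j[h]
=\sqrt{\frac{j-1}{\ell-1}}\;\Psi_j[cu+sh].
$$

By (8), the unitary $W_2$ maps this vector to $\sqrt{(j-1)/(\ell-1)}\,\Psi_j$.

The branches $\mathsf r$ and $\mathsf g_j$ now hold multiples of the same vector, with amplitudes that do not depend on $\xi$. Step 5 can therefore merge them, and the resulting squared amplitude is

$$
\frac{j-1}{\ell-1}+\frac{\ell-j}{\ell(\ell-1)}=\frac j\ell .
$$

This proves the second line of (9). For $j=\ell$, the rear branch holds $\Psi_\ell$ with amplitude one. The labels are then reset locally. ∎

## IV. Applications

### A. Zero-error forward classical capacity of a bipartite unitary channel

We use the protocols of [8], extended so that ebits can be consumed and generated. Let $K_0$ and $K_1$ be powers of two. In an $(n,M,K_0,K_1,\varepsilon)$ protocol, Alice has a message $m$ from a set of size $M$, and the parties initially share $|\Phi^{K_0}\rangle$. They use $\mathcal U$ a total of $n$ times, with arbitrary local channels before, between, and after the uses. For every $m$, the final state of Bob's message register $\hat B$ and of two registers $A_1B_1$ must be within normalized trace distance $\varepsilon$ of $|m\rangle\langle m|\otimes|\Phi^{K_1}\rangle\langle\Phi^{K_1}|$.

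Let $C^{n,\varepsilon}(\mathcal U)$ be the largest value of $\frac1n\log M$ when $K_0=K_1=1$. The forward classical capacity and its zero-error counterpart are

$$
C(\mathcal U):=\inf_{\varepsilon\in(0,1)}\liminf_{n\to\infty}C^{n,\varepsilon}(\mathcal U),\qquad
C_0(\mathcal U):=\lim_{n\to\infty}C^{n,0}(\mathcal U).
$$

The last limit exists because zero-error protocols can be concatenated. Clearly $C_0(\mathcal U)\le C(\mathcal U)$.

A triple $(R,E_0,E_1)$ of non-negative rates is *achievable* if, for all $\varepsilon,\delta>0$ and all sufficiently large $n$, there is an $(n,M,K_0,K_1,\varepsilon)$ protocol with

$$
\log M\ge n(R-\delta),\qquad\log K_0\le nE_0,\qquad\log K_1\ge n(E_1-\delta). \tag{10}
$$

We first put approximate protocols into the form needed for Proposition 6. The following statement is a version of [5, Lemma 2] that also keeps track of the workspace. Its proof is in Appendix A.

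**Proposition 8 (Coherent approximate protocols).** Suppose that $U$ is not a product, that $(R,E_0,E_1)$ is achievable, and that $\delta>0$. There are a constant $\mu$ and an infinite sequence of integers $N$ with the following properties. For each $N$ there are $M$ and powers of two $K_0,K_1$ with

$$
\log M\ge N(R-3\delta),\qquad\log K_0\le NE_0,\qquad\log K_1\ge N(E_1-4\delta),
$$

and a $((1+7\kappa\delta)N,\,\mu N)$-heralded contraction $T$ on $\mathsf S$ that commutes with every $|m\rangle\langle m|_{\hat A}$. Moreover,

$$
\min_m\operatorname{Re}\langle m|v^\dagger Tu|m\rangle\to1\quad\text{as }N\to\infty .
$$

**Theorem 9.** Let $U$ be a non-product unitary on a finite-dimensional system $AB$, let $(R,E_0,E_1)$ be achievable, and let $\delta>0$. For all sufficiently large $n$, there are $M,K_0,K_1$ satisfying (10) and a circuit with at most $n$ uses of $U$ that maps $(u|\xi\rangle)|0\rangle$ to $(v|\xi\rangle)|0\rangle$ for every $|\xi\rangle$. In particular, an $(n,M,K_0,K_1,0)$ protocol exists.

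*Proof.* Apply Proposition 8 with a parameter $\delta'>0$, and let $\mu$ be the resulting constant. Fix $\ell\ge2$, and define $\eta$ by $1-3\eta=\sqrt{1-1/\ell}$.

For large $N$, condition (6) holds. Proposition 6 then gives $(\tau,w)$-heralded contractions satisfying (7), where $\tau$ and $w$ are integers with

$$
N\le\tau\le(1+7\kappa\delta')N+O(\log N),\qquad w\le2\mu N .
$$

The delay in Proposition 7 is thus at most $L_0:=\lceil8\kappa\mu\rceil$, which depends on neither $N$ nor $\ell$.

We obtain an exact circuit with parameters $(M^\ell,K_0^\ell,K_1^\ell)$ and at most $n_*:=(\ell+L_0)\tau+\Delta(\ell)$ uses of $U$. Since $n_*\ge\ell N$, it consumes at most $n_*E_0$ ebits. Furthermore,

$$
\liminf_{N\to\infty}\frac{\ell N}{n_*}\ge\frac{\ell}{\ell+L_0}\cdot\frac1{1+7\kappa\delta'} .
$$

Choose $\delta'$ small, then $\ell$ large, and then $N$ large. The circuit then satisfies (10) with $n_*$ in place of $n$ and $\delta/2$ in place of $\delta$. For sufficiently large $n$, repeat it $\lfloor n/n_*\rfloor$ times and spend the remaining uses on dummy systems. ∎

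For an ensemble $\mathcal E=\{p_x,\psi_x\}$ of bipartite pure states, let $\rho_x$ be Bob's marginal of $\psi_x$, and define

$$
E(\mathcal E):=\sum_xp_xH(\rho_x),\qquad\chi(\mathcal E):=H\Big(\sum_xp_x\rho_x\Big)-E(\mathcal E).
$$

**Theorem 10.** For every unitary $U$ on a finite-dimensional system $AB$,

$$
C_0(\mathcal U)=C(\mathcal U)=\sup_{\mathcal E}\{\chi(U\mathcal E)-\chi(\mathcal E):E(U\mathcal E)\ge E(\mathcal E)\}, \tag{11}
$$

where the ensembles are on $AB$ together with local ancillas of arbitrary finite dimension.

*Proof.* If $U$ is a product, all three quantities vanish. Otherwise, the first equality follows by applying Theorem 9 to the achievable triple $(C(\mathcal U),0,0)$. The second equality is the case $e=0$ of [5, Proposition 5]. ∎

### B. Entanglement assistance, entanglement generation, and quantum communication

**Corollary 11.** Let $U$ be a non-product unitary on a finite-dimensional system $AB$.

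1. For each fixed rate of ebit assistance, every rate below the assisted forward classical capacity is achievable with zero error.
2. Starting from a product state, perfect Bell pairs can be generated deterministically at every rate below the entangling capacity.
3. Alice can simulate perfect qubit channels to Bob, without assistance, at every rate below the forward quantum capacity $Q$, defined with vanishing diamond-norm error.

*Proof.* The first two claims are Theorem 9 for triples of the form $(R,E_0,0)$ and $(0,0,E_1)$.

For the third, superdense coding through a quantum code shows that $(2Q,Q,0)$ is achievable. Fix $\delta\in(0,Q)$ and set $q:=\lfloor n(Q-\delta)\rfloor$. For large $n$, Theorem 9 turns $n$ uses and at most $nQ$ ebits into $2q$ exact coherent bits. Coherent teleportation [5] uses these and $q$ more ebits to send $q$ qubits exactly, and it returns $2q$ ebits.

The net loss is at most $n\delta+1$ ebits, which Proposition 3 replaces at a cost of $2\kappa$ each. Under repetition, the cost of the initial supply of ebits becomes negligible. The resulting rate $q/(n+2\kappa(n\delta+1))$ tends to $Q$ as $n\to\infty$ and then $\delta\to0$. ∎

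## V. Examples

### A. Partial swap bipartite channel

Let $S$ be the swap of two systems of dimension $d\ge2$. The partial swap considered in [8] is

$$
S^p:=\sqrt{1-p}\,I+i\sqrt p\,S=e^{itS},\qquad\sin t=\sqrt p,\quad t\in[0,\pi/2],
$$

and we denote its channel by $\mathcal S^p$. When $\pi/(2t)$ is an integer, that many uses compose to a swap, whose zero-error rate is $2\log d$. This elementary scheme has rate $(4t/\pi)\log d$.

**Proposition 12.** For all $d\ge2$ and $p\in[0,1]$,

$$
\sqrt p\,\big(2\log d-h_2(d^{-2})\big)\le C_0(\mathcal S^p)\le2\sqrt p\log d+2 .
$$

*Proof.* For the lower bound, let Alice hold $A$ and let Bob hold $BR_1R_2$. Let $\mathcal E_\theta$ be the uniform ensemble of the states

$$
P_{R_1}\,e^{i\theta S_{AB}}|\Phi^d\rangle_{AR_1}|\Phi^d\rangle_{BR_2},
$$

where $P$ ranges over the Weyl operators. The gate maps $\mathcal E_\theta$ to $\mathcal E_{\theta+t}$.

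For $P=I$, the state is invariant under $V_A\otimes V_B\otimes\overline V_{R_1}\otimes\overline V_{R_2}$ for every unitary $V$. Its marginal on $A$ is therefore maximally mixed, so that $E(\mathcal E_\theta)=\log d$ for all $\theta$. Its marginal on $BR_2$ is isotropic, and has fidelity $|\cos\theta+i\sin\theta/d|^2$ with $|\Phi^d\rangle$. Averaging over $P$ makes $R_1$ maximally mixed and independent of $BR_2$. Hence

$$
\chi(\mathcal E_\theta)=f\big((1-d^{-2})\sin^2\theta\big),\qquad f(x):=h_2(x)+x\log(d^2-1).
$$

By (11), for every $\theta$,

$$
C_0(\mathcal S^p)\ge\chi(\mathcal E_{\theta+t})-\chi(\mathcal E_\theta). \tag{12}
$$

For $\theta=\pi/4-t/2$, the arguments of $f$ are $x_\pm=(1-d^{-2})(1\pm\sqrt p)/2$. Since $x_-\le x_+\le1-x_-$, we have $h_2(x_+)\ge h_2(x_-)$. So the right-hand side of (12) is at least $\sqrt p\,(1-d^{-2})\log(d^2-1)$, which equals the claimed lower bound.

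For the upper bound, observe that $\chi(\mathcal E)+E(\mathcal E)$ is the entropy $H(BR)$ of Bob's average state, where $R$ is his ancilla. The gate does not change $H(R)$. Under the constraint in (11), the increase of $\chi$ is thus at most the increase of $H(B|R)$. Since $|\langle\psi|S^p|\psi\rangle|^2\ge1-p$ for every unit vector, the gate moves every state by at most $\sqrt p$ in normalized trace distance. Now apply (3). ∎

For small $p$ and large $d$, the zero-error capacity exceeds the rate of the elementary scheme by a factor approaching $\pi/2$. For the square root of the qubit swap, with $d=2$ and $p=1/2$, the elementary scheme sends one bit per use. Taking $\theta=0.13$ in (12) gives more than $1.62$ bits per use with zero error.

### B. Ising interaction

Following [4], a capacity of a Hamiltonian $\mathsf H$ is the limit as $t\to0$ of $1/t$ times the corresponding capacity of $e^{-it\mathsf H}$. The entangling capacity of $\sigma_z\otimes\sigma_z$ is approximately $1.9123$ ebits per unit time [17], [18]. Making perfect Bell pairs one at a time with the gate $e^{-i(\pi/4)\sigma_z\otimes\sigma_z}$ yields only $4/\pi\approx1.273$. By Corollary 11, perfect pairs can be made deterministically at every rate below the entangling capacity.

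### C. Noisy CNOT gate

The noisy CNOT channel of [8] applies a CNOT gate with probability $1-p$, and otherwise replaces both inputs by the maximally mixed state. Its forward capacity tends to $\log d$ as $p\to0$, as one sees by using basis states as inputs. For $p>0$, however, all $n$ uses are replacers with probability $p^n$, and in that event Bob's state is independent of the message. Its zero-error capacity is therefore zero.

### D. An isometric channel

The absence of an environment does not by itself imply (1). Let $W(y|x)$ be a binary symmetric channel with crossover probability $q\in(0,1/2)$, and consider the isometry

$$
|x\rangle_A\mapsto\sum_y\sqrt{W(y|x)}\,|x,y\rangle_{A'}|y\rangle_{B'} .
$$

Its forward capacity is at least $1-h_2(q)>0$. Write it as $\sum_yV_y\otimes|y\rangle_{B'}$. Then $V_y^\dagger V_{y'}=0$ for $y\ne y'$, and $V_y^\dagger V_y\ge qI$.

Bob has no input, so he can postpone all of his operations. Whatever Alice does, each use changes his state $\rho$ to a state that is at least $q\,\rho\otimes I_{B'}$. After $n$ uses, his state is at least $q^nI$ for every message. The zero-error capacity is again zero.

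## VI. Conclusion

We have shown that, for a finite-dimensional bipartite unitary gate, demanding zero error costs nothing in the asymptotic rate of forward communication or entanglement generation. In particular, every upper bound on the zero-error forward capacity of a gate is also an upper bound on its ordinary forward capacity. Unitarity entered the proof in three ways. It provides exact communication at a finite cost, an eigenvector on which a branch can wait, and a distorted input that is mapped to the ideal output.

Several questions remain. The first is whether the zero-error region for simultaneous communication in both directions equals the ordinary one. Proposition 7 applies to that task unchanged, but Proposition 6 does not, because its filters use the fact that only one party has a message. The second is how fast $C^{n,0}(\mathcal U)$ converges, since we made no attempt to optimize the block length. The third is to characterize the isometric bipartite channels for which (1) holds.

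## Appendix A. Coherent approximate protocols

In this appendix, we prove Proposition 8. The coding step follows [5], and the concentration step follows [21].

*A fixed ensemble.* Take an $(n_0,M',K_0',K_1',\varepsilon)$ protocol that satisfies (10) with $\delta/2$ in place of $\delta$. Dilate all of its local channels to unitaries. On message $x$, it then produces a bipartite pure state $\psi_x$, with marginal $\rho_x$ on Bob's side. Let $\chi$ be the Holevo information of the uniform ensemble of these states.

Fano's inequality and the Holevo bound give $\chi\ge(1-\varepsilon)\log M'-1$. The entropy $H(\rho_x)$ is at least the coherent information $-H(A_1|B_1)$ of the generated ebits, which is at least $(1-2\varepsilon)\log K_1'-2$ by (3). For $\varepsilon$ small enough and $n_0$ large enough, we thus have

$$
\chi\ge n_0(R-\delta),\qquad H(\rho_x)\ge n_0(E_1-\delta)\quad\text{for all }x .
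$$

This protocol is now fixed. We use $k$ copies of it, and set $N:=kn_0$ and $K_0:=(K_0')^k$. All terms $o(1)$ below refer to $k\to\infty$ and are uniform in the message.

*Coherent coding.* By the Holevo–Schumacher–Westmoreland theorem [19], [20], the channel $x\mapsto\rho_x$ has codes of length $k$ with at least $2^{k(\chi-\delta)}$ codewords and maximal error probability $o(1)$. There are only polynomially many types in $k$. So, for large $k$, there is a subcode with $M\ge2^{k(\chi-2\delta)}$ codewords $x^k(m)$, all of the same type. In particular, $\log M\ge N(R-3\delta)$. Let $\{\Lambda_m\}_m$ be its decoding measurement.

The parties move the contents of $A_0B_0$ into the $k$ copies. Controlled on $\hat A$, Alice loads the letters of $x^k(m)$, and the copies are run. Bob then applies a unitary extension of $\sum_{m'}\sqrt{\Lambda_{m'}}\otimes|m'\rangle_{\hat B}$.

The overlap of the resulting state with $|m\rangle_{\hat A}|m\rangle_{\hat B}\bigotimes_i|\psi_{x_i(m)}\rangle$ is real, and it is $1-o(1)$ because $\sqrt{\Lambda_m}\ge\Lambda_m$. Each party now sorts its $k$ systems by letter, controlled on its own message register. The state is then within $o(1)$ in norm of

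$$
|m\rangle_{\hat A}|m\rangle_{\hat B}|\Gamma\rangle .
$$

Here $|\Gamma\rangle$ does not depend on $m$. It is a product of $k$ of the states $\psi_x$, and its entanglement entropy $H_\Gamma$ is at least $N(E_1-\delta)$.

*Concentration and erasure.* The squared Schmidt coefficients of $|\Gamma\rangle$ take polynomially many distinct values in $k$. By Chebyshev's inequality, those in the interval $[2^{-H_\Gamma-\delta k},2^{-H_\Gamma+\delta k}]$ have total weight $1-o(1)$. Keep only these, and set

$$
\log K_1:=\max\{0,\lfloor H_\Gamma-2\delta k\rfloor\}.
$$

For large $k$, this is at least $N(E_1-4\delta)$.

From each class of equal coefficients, discard fewer than $K_1$ Schmidt vectors, so that the size of the class becomes a multiple of $K_1$. The discarded weight is at most $\operatorname{poly}(k)\,2^{-\delta k}$. After normalization, the remaining vector is equivalent under local unitaries to $|\Phi^{K_1}\rangle_{A_1B_1}|\gamma\rangle|0\rangle$, where $|\gamma\rangle$ has Schmidt rank at most

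$$
2^{H_\Gamma+\delta k}/K_1\le2^{3\delta k+1}.
$$

The parties apply these local unitaries and then map $|\gamma\rangle$ to $|0\rangle$. By Proposition 3, the last step has cost at most $2\kappa\lceil3\delta k+1\rceil$, which is at most $7\kappa\delta N$ for large $k$.

Let $W$ be the resulting unitary, let $Z$ be its workspace, and set $T:=\langle0|_ZW|0\rangle_Z$. The cost of $W$ is at most $(1+7\kappa\delta)N$. It acts on $O(k)$ qubits, and it uses $\hat A$ only as a control. Finally, it maps $(u|m\rangle)|0\rangle$ to within $o(1)$ in norm of $(v|m\rangle)|0\rangle$. Hence $T$ has all of the stated properties. ∎
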